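\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathpazo}
\usepackage[margin=2.5cm]{geometry}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{nosep,label=(\roman*)}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\RR}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\G}{\mathcal G}
\newcommand{\HH}{\mathcal H}
\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\ran}{\operatorname{ran}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Sharp Local Regularity Thresholds for\\ Convex Generalized Bregman Distances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Each representative function of a maximally monotone operator $S$ defines a generalized Bregman distance. Burachik, Dao, and Lindstrom showed that this distance is convex in its right variable when the operator is affine. We determine how far this hypothesis can be weakened locally if the representative may be chosen freely. Let $S$ be continuous and strictly increasing near a point of the line. Some distance is finite and right convex near that point if and only if $S$ is absolutely continuous and $\log S'$ has bounded variation there. Joint convexity is possible if and only if, in addition, $\log S'$ is absolutely continuous with derivative in weak $L^2$. This weak norm determines the largest radius of joint convexity up to absolute constants. For $x+x_+^\alpha$ at the origin, the two thresholds are $\alpha=1$ and $\alpha=3/2$. For point-to-point, locally strongly monotone operators on $\RR^n$, we give a necessary and sufficient condition for local joint convexity. It forces $C^{1,1/2}$ regularity, and the exponent is sharp. For the same operators, right convexity forces delta-convexity, which in turn yields a symmetric distance near almost every point. A point-to-point operator with a finite jointly convex distance on all of $\RR^n$ must be affine, whereas one with a finite symmetric distance need not be.
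\end{abstract}

\section{Introduction}

In this article, $X$ is the Euclidean space $\RR^n$, $B(p,\rho)$ is an open ball, and $S\colon X\rightrightarrows X$ is a maximally monotone operator with graph $\G(S)$.

The distance that Bregman \cite{Bre67} attached to a differentiable convex function $f$,
\[
\D_f(x,y)=f(x)-f(y)-\scal{x-y}{\nabla f(y)},
\]
is always convex in $x$ and seldom convex in $y$. Convexity in $y$ turns right projections and right proximal steps into convex programs, and joint convexity is a standing hypothesis in the convergence theory of \cite{BCN06,BN02}. Bauschke and Borwein \cite{BB01} characterized both properties for smooth $f$. On an interval where $f''>0$, the distance is jointly convex exactly when $1/f''$ is concave. It is convex in $y$ exactly when $f''(y)+(y-x)f'''(y)\ge0$ for all $x,y$, and it is symmetric only when $f$ is quadratic.

Burachik and Mart\'inez-Legaz \cite{BML18} introduced a larger family of distances. Where $S$ is point-to-point, these read
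\begin{equation}\label{e:gbd}
\D_h(x,y):=h(x,Sy)-\scal{x}{Sy},
\end{equation}
with $h$ any convex representative of $S$. For $S=\nabla f$ and $h=f\oplus f^*$ one recovers $\D_f$. Their definition allows a second operator in place of $S$ in \eqref{e:gbd}; we always take the two operators to be equal. Burachik, Dao, and Lindstrom \cite{BDL21} named $\D_h$ the \emph{generalized Bregman distance} (GBD), computed it for the extreme representatives of the logarithm, and studied its convexity and coercivity. Envelopes and proximity operators followed in \cite{BDL21b}. On convexity in the right variable, \cite[Proposition~4.1(ii)]{BDL21} gives a single sufficient condition: the operator is affine.

An operator usually has many representatives, so one may hope to obtain convexity by choosing $h$ well. The criteria of \cite{BB01} concern only $f\oplus f^*$, and we know of no earlier result that says what the best choice can achieve. We show that, locally and for strongly monotone operators, the concavity condition of \cite{BB01} disappears. What remains is a regularity requirement that no representative can avoid, and we identify it.

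\subsection{Outline and contributions}

All distances below are required to be finite on the region considered. In the local results, $S$ is point-to-point and injective near the point $p$, and the representative may depend on $p$. Section~\ref{s:prelim} fixes the notation and shows how to build a representative from local data.

Section~\ref{s:right} treats the right variable. Right convexity forces $S$ to be locally bi-Lipschitz and delta-convex (Theorem~\ref{t:dc}). On the line the converse holds at every point (Theorem~\ref{t:bv}). In $\RR^n$ it holds for locally strongly monotone operators at almost every point, even with a symmetric distance (Corollary~\ref{c:ae}). Exceptional points do occur (Example~\ref{ex:plane}).

Our main results are in Section~\ref{s:joint}. Theorem~\ref{t:main} characterizes the locally strongly monotone operators on $\RR^n$ that admit a jointly convex GBD near a point. On the line, the condition is that $S'$ be positive and absolutely continuous with $S''$ in weak $L^2$ (Corollary~\ref{c:line}). Theorem~\ref{t:radius} then finds the largest radius of joint convexity on the line up to absolute constants. Finally, a point-to-point operator with a jointly convex GBD on the whole of $\RR^n$ is affine (Theorem~\ref{t:affine}). Section~\ref{s:end} collects the remaining questions.

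\section{Preliminaries on generalized Bregman distances}\label{s:prelim}

\subsection{Representative functions and second differences}

We write $h\in\HH(S)$ if $h\colon X\times X\to\left]-\infty,+\infty\right]$ is convex and lower semicontinuous and $h(x,v)\ge\scal xv$, with equality exactly on $\G(S)$.

\begin{fact}[Fitzpatrick \cite{Fit88}]
The smallest member of $\HH(S)$ is
\[
F_S(x,v):=\sup_{(a,b)\in\G(S)}\big(\scal xb+\scal av-\scal ab\big).
\]
\end{fact}

Except in Theorem~\ref{t:affine}, \emph{we assume that $S$ is point-to-point and injective on an open set $\Omega$, and that $p\in\Omega$.} Then $S$ is continuous on $\Omega$, since it is locally bounded there and has closed graph. By invariance of domain, $S(\Omega)$ is open and the inverse $R\colon S(\Omega)\to\Omega$ is continuous. Since $h\ge F_S$,
\begin{equation}\label{e:fitz}
\D_h(x,y)\ge\scal{x-a}{Sa-Sy}\qquad(x,y,a\in\Omega).
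\end{equation}

Let $U\subseteq\Omega$ be open and convex. We say that $S$ \emph{admits a right convex GBD on $U$} if, for some $h\in\HH(S)$, the restriction of $\D_h$ to $U\times U$ is finite and convex in its second variable. We define \emph{jointly convex} and \emph{symmetric} GBDs on $U$ in the same way. ``Near $p$'' means on some ball centred at $p$. As $\D_h(\cdot,y)$ is convex, a symmetric GBD is right convex.

These notions are preserved when $\G(S)$ is translated. They are also preserved when $S$ is replaced by $x\mapsto bS(ax)$ with scalars $ab>0$, because $\frac ba h(ax,v/b)$ represents the latter operator.

For a pair of points $y_\pm$ and a mapping $g$, put
\[
\bar y:=\tfrac12(y_++y_-),\qquad \delta y:=\tfrac12(y_+-y_-),\qquad
\Delta g:=\tfrac12\big(g(y_+)+g(y_-)\big)-g(\bar y).
\]
We use the same notation for the other variables and for functions of two variables. Throughout,
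\[
u:=x-y,\qquad v_\pm:=Sy_\pm,\qquad \hat y:=R\bar v,
\]
the last whenever $\bar v\in S(\Omega)$. If $k(x,v)=d(x,Rv)+\scal xv$, then
\begin{equation}\label{e:id}
\Delta k=\tfrac12\big(d(x_+,y_+)+d(x_-,y_-)\big)-d(\bar x,\hat y)+\scal{\delta x}{\delta v}.
\end{equation}
In particular, the right side is nonnegative for $d=\D_h$.

Following Vesel\'y and Zaj\'i\v cek \cite{VZ89}, a convex function $c\colon U\to\RR$ \emph{controls} $S$ on $U$ if $\|\Delta S\|\le\Delta c$ for all $y_\pm\in U$. In that case $S$ is called \emph{delta-convex} on $U$. Equivalently, each coordinate of $S$ is a difference of convex functions, so such an $S$ is locally Lipschitz.

We call $S$ \emph{$L$-normalized} on $B=B(p,\rho)\subseteq\Omega$ if
\[
\scal{y-y'}{Sy-Sy'}\ge\|y-y'\|^2\quad\text{and}\quad\|Sy-Sy'\|\le L\|y-y'\|\qquad(y,y'\in B).
\]
Then $L\ge1$. Moreover $B(Sp,\rho)\subseteq S(B)$, because $S(B)$ meets $B(Sp,\rho)$ in a nonempty set that is open and relatively closed. For $y_\pm,\hat y\in B$, the identity $\Delta S=S\hat y-S\bar y$ gives
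\begin{equation}\label{e:e}
\|\bar y-\hat y\|\le\|\Delta S\|\le L\min\{\|\bar y-\hat y\|,\|\delta y\|\}.
\end{equation}

\subsection{Building a representative from local data}

\begin{fact}[Midpoint test]\label{f:mid}
Let $k$ be continuous on an open convex set. Suppose that each point $z$ satisfies $k(z+\zeta)+k(z-\zeta)\ge2k(z)$ for all sufficiently small $\zeta$. Then $k$ is convex.
\end{fact}

This test is classical. If $k$ exceeded one of its chords, the hypothesis would fail at the last point of the segment where the excess is largest.

\begin{lemma}[Extension]\label{l:ext}
Let $S$ be $L$-normalized on $B=B(p,\rho)$, and let $0\le d(x,y)\le K\|x-y\|^2$ on $B\times B$. Suppose that $k(x,v):=d(x,Rv)+\scal xv$ is convex on $W:=B\times B(Sp,\rho)$. Then some $h\in\HH(S)$ satisfies $\D_h=d$ on $B(p,\tau\rho)^2$, where $\tau>0$ depends only on $K$ and $L$.
\end{lemma}

\begin{proof}
We may assume that $p=Sp=0$ and $\rho=1$. Let $(a,b)\in\G(S)\setminus W$. Then $\|a\|\ge1/L$. Also $\|b\|\ge1$: otherwise the convex set $S^{-1}b$ meets $B$ in exactly one point, so it is a singleton and $(a,b)\in W$. Monotonicity, tested at $a'=a/(2L\|a\|)$ and at $b'=b/(2\|b\|)$, gives
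\[
\scal ab\ge\scal a{Sa'}\ge\frac{\|a\|}{2L},\qquad \scal ab\ge\scal{Rb'}b\ge\frac{\|b\|}{2L^2}.
\]
With $\gamma:=1/(6L^2)$, it follows that
\begin{equation}\label{e:far}
\scal ab\ge\gamma(1+\|a\|+\|b\|)\quad\text{on }\G(S)\setminus W.
\end{equation}

Let $0<\theta\le\gamma$, and let $\mathcal L$ be the set of affine functions that support $k$ at a point of norm at most $\theta$. Since $|k(z)|\le(2K+1)\|z\|^2$ on $W$, their slopes and constant terms are $O(\theta)$, with constants depending only on $K$. Choose $\theta=\theta(K,L)$ so small that, by \eqref{e:far}, each $\ell\in\mathcal L$ satisfies $\ell(a,b)\le\scal ab$ on $\G(S)\setminus W$. The same inequality holds on $\G(S)\cap W$, where $k(a,b)=\scal ab$. Hence $h:=\max\{F_S,\sup\mathcal L\}$ belongs to $\HH(S)$.

We claim that $F_S(z)\le k(z)$ for $\|z\|\le\theta$. The affine function indexed by $(a,b)$ in the definition of $F_S$ is tangent to $\scal\cdot\cdot$ at $(a,b)$. If $(a,b)\in W$, then the convex function $k$ touches $\scal\cdot\cdot$ from above there, and so it lies above this tangent. If $(a,b)\notin W$, then \eqref{e:far} shows that the tangent is at most $-\gamma\le k(z)$ at $z$. This proves the claim. Thus $h(z)=k(z)$ for $\|z\|\le\theta$, and we take $\tau=\theta/(2L)$.
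\end{proof}

\begin{lemma}[Correcting the squared norm]\label{l:corr}
Let $S$ be $L$-normalized on $B=B(p,\rho)$, where $\rho=\infty$ is allowed. Let $\Gamma$ be continuous on $B\times B$ with $0\le\Gamma(x,y)\le\|x-y\|^2$. Suppose that each $(x^0,y^0)$ with $r:=\|x^0-y^0\|>0$ has a neighbourhood on which $\Gamma$ is $r$-Lipschitz in $y$ and all pairs $(x_\pm,y_\pm)$ satisfy
\begin{equation}\label{e:corr}
\Delta\Gamma\ge4L^2r\|\Delta S\|-\tfrac12\big(\|\delta u\|^2+\|\delta y\|^2\big).
\end{equation}
Then some $h\in\HH(S)$ satisfies $\D_h(x,y)=L^2\|x-y\|^2+\Gamma(x,y)$ on $B(p,\tau\rho)^2$, where $\tau=\tau(L)>0$.
\end{lemma}

\begin{proof}
Put $d:=L^2\|u\|^2+\Gamma$, and define $k$ on $W$ as in Lemma~\ref{l:ext}. We apply Fact~\ref{f:mid} at $(\bar x,\bar v)\in W$. Since $\delta x=\delta y+\delta u$,
\begin{equation}\label{e:slack}
L^2\|\delta u\|^2+\scal{\delta x}{\delta v}\ge L^2\|\delta u\|^2+\|\delta y\|^2-L\|\delta u\|\|\delta y\|\ge\tfrac12\big(\|\delta u\|^2+\|\delta y\|^2\big).
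\end{equation}
If $\bar x=\hat y$, then \eqref{e:id} and \eqref{e:slack} give $\Delta k\ge0$. Otherwise put $r:=\|\bar x-\hat y\|$. Near $(\bar x,\hat y)$, the function $d$ is $4L^2r$-Lipschitz in $y$. For small increments, \eqref{e:id} and \eqref{e:e} therefore give
\[
\Delta k\ge L^2\|\delta u\|^2+\Delta\Gamma-4L^2r\|\Delta S\|+\scal{\delta x}{\delta v},
\]
which is nonnegative by \eqref{e:corr} and \eqref{e:slack}. Thus $k$ is convex. If $\rho=\infty$, take $h=k$; otherwise apply Lemma~\ref{l:ext}.
\end{proof}

\section{Convexity in the right variable}\label{s:right}

\subsection{A necessary condition}

\begin{theorem}[Right convexity forces delta-convexity]\label{t:dc}
If $S$ admits a right convex GBD near $p$, then $S$ is bi-Lipschitz and delta-convex near $p$. If $S$ is also a subdifferential, then it is strongly monotone near $p$.
\end{theorem}

\begin{proof}
Consider first a family of finite convex functions on a ball about a point $q$. Suppose that, for each unit vector $\omega$, some member $g$ and some $t>0$ satisfy $g(q-t\omega)<g(q)$. By continuity, there is $\gamma>0$ with $g(a)-g(a-t\omega')\ge\gamma t$ for $(a,\omega')$ near $(q,\omega)$. Convexity then gives $g(a+s\omega')-g(a)\ge\gamma s$ for $s>0$. By compactness of the sphere, finitely many members $g_i$ and one $\gamma>0$ satisfy
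\begin{equation}\label{e:span}
\max_i\big(g_i(a')-g_i(a)\big)\ge\gamma\|a'-a\|\quad\text{for all $a,a'$ near $q$}.
\end{equation}

This applies to the functions $\D_h(x,\cdot)$ at $q=p$, with $x=p-t\omega$. It also applies to the functions $h(x,\cdot)-\scal x\cdot$ at $q=Sp$, with $x=R(Sp-t\omega)$. Let $x_1,\dots,x_m$ be all the points selected in the two applications, and put
\[
g_i:=\D_h(x_i,\cdot),\qquad f_i:=h(x_i,\cdot)-\scal{x_i}\cdot .
\]
Both families are locally Lipschitz, both satisfy \eqref{e:span}, and $g_i=f_i\circ S$. Hence $\|y'-y\|$ and $\|Sy'-Sy\|$ are each comparable to $\max_i(g_i(y')-g_i(y))$, and $S$ is bi-Lipschitz near $p$. Convexity of the $f_i$ and of the $g_i$ gives
\[
\gamma\|\Delta S\|\le\max_i\big(f_i(\bar v)-f_i(S\bar y)\big)\le\max_i\Delta g_i\le\Delta\sum_i g_i ,
\]
so $S$ is delta-convex near $p$.

If $S$ is a subdifferential, its derivative is almost everywhere symmetric and positive semidefinite. The bi-Lipschitz bound keeps the eigenvalues away from zero, which gives strong monotonicity.
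\end{proof}

\subsection{Constructing symmetric distances}

\begin{theorem}[Symmetric GBDs]\label{t:sym}\leavevmode
\begin{enumerate}
\item Suppose that, near $p$, $S$ is strongly monotone and is controlled by a convex function that is differentiable at $p$. Then $S$ admits a symmetric GBD near $p$.
\item Suppose that $S\colon X\to X$ is $\mu$-strongly monotone and $L$-Lipschitz, and is controlled on $X$ by a convex function with Lipschitz constant at most $\mu^3/(64L^2)$. Then $S$ admits a symmetric GBD on $X$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (i), subtracting the tangent at $p$ makes the Lipschitz constant of the control function as small as we please on a small ball. After scaling, we may therefore assume in both cases that $S$ is $L$-normalized on $B$ and that
\[
64L^2\|\Delta S\|\le\Delta c\quad\text{on }B,
\]
with $c$ convex and $1$-Lipschitz. In (ii), $B=X$. Extend $c$ to a convex $1$-Lipschitz function on $X$, and set
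\[
G(x,y):=\max_{z\in X}\Big(\|x-y\|\big(c(y)-c(z)\big)-\tfrac12\|y-z\|^2\Big),\qquad
\Gamma(x,y):=\tfrac18\big(G(x,y)+G(y,x)\big).
\]
Thus $G$ is $\|u\|$ times the gap between $c$ and its Moreau envelope with parameter $\|u\|$. We check the hypotheses of Lemma~\ref{l:corr}.

We have $0\le G\le\frac12\|u\|^2$. Since the maximum is nonnegative, every maximizer satisfies $\|y-z\|\le2\|u\|$ and $c(z)\le c(y)$. As a neighbourhood shrinks to a point with $\|u\|=r>0$, the Lipschitz constants of $G$ on it are therefore at most $5r+o(1)$ in $y$ and $2r+o(1)$ in $x$. So $\Gamma$ is $r$-Lipschitz in $y$ on a small neighbourhood.

Let $z$ be a maximizer at $(\bar x,\bar y)$, and put $a_\pm:=\|u_\pm\|$ and $b_\pm:=c(y_\pm)-c(z)$. Then $\bar a\ge\|\bar u\|$ and $\bar b=c(\bar y)-c(z)+\Delta c\ge0$. The mean of $a_\pm b_\pm$ is $\bar a\bar b+\delta a\,\delta b$. Using the same $z$ at $(x_\pm,y_\pm)$, we obtain
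\[
\Delta G\ge\|\bar u\|\Delta c-\|\delta u\|\|\delta y\|-\tfrac12\|\delta y\|^2 .
\]
Likewise, the second difference of $G(y,x)$ is at least $-\|\delta u\|\|\delta x\|-\frac12\|\delta x\|^2$. Since $\|\delta x\|\le\|\delta u\|+\|\delta y\|$,
\[
\Delta\Gamma\ge\tfrac18\|\bar u\|\Delta c-\tfrac38\big(\|\delta u\|^2+\|\delta y\|^2\big).
\]
This implies \eqref{e:corr} as soon as $\|\bar u\|\ge r/2$.
\end{proof}

Convex functions are differentiable almost everywhere, so Theorems~\ref{t:dc} and~\ref{t:sym} combine as follows.

\begin{corollary}\label{c:ae}
Let $S$ be locally strongly monotone on $\Omega$. For almost every $p\in\Omega$, the following are equivalent:
\begin{enumerate}
\item $S$ admits a right convex GBD near $p$;
\item $S$ admits a symmetric GBD near $p$;
\item $S$ is delta-convex near $p$.
\end{enumerate}
\end{corollary}

\begin{example}[Symmetry on the whole space]\label{ex:global}
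Let $\|\omega\|=1$ and $Sx:=x+\frac1{100}\|x\|\omega$. Theorem~\ref{t:sym}(ii) applies with $\mu=0.99$, $L=1.01$, and the control function $\|\cdot\|/100$. This nonaffine operator therefore admits a symmetric GBD on $X$.
\end{example}

\begin{example}[Exceptional points occur in the plane]\label{ex:plane}
On $\RR^2=\mathbb C$, define, for positive integers $j$,
\[
S_j(re^{i\vartheta}):=re^{i\vartheta}+\frac r{4j}e^{ij\vartheta}.
\]
The second term is $\frac14$-Lipschitz, so $S_j$ is strongly monotone and bi-Lipschitz. It is delta-convex, since $r\psi(\vartheta)$ is convex whenever $\psi+\psi''\ge0$. We claim that, for large $j$, it admits no right convex GBD near $0$.

Suppose that infinitely many $S_j$ admit one, with representatives $h_j$. For small $t>0$, the set $\{v:h_j(0,v)\le t\}$ is a compact convex neighbourhood of $0$ whose preimage under $S_j$ is convex. Let $g_j$ be its gauge, scaled to have maximum $1$ on the unit circle. By positive homogeneity of $S_j$, the function $g_j\circ S_j$ is also convex. Along a subsequence, both converge locally uniformly to the same sublinear function $g\neq0$.

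By \cite[Theorem~24.5]{Roc70}, both $(\nabla g_j)\circ S_j$ and $\nabla(g_j\circ S_j)$ converge almost everywhere to $\nabla g$. The chain rule in $\vartheta$ then gives $\scal{\nabla g}{ie^{ij\vartheta}}\to0$ almost everywhere. However, by the Riemann--Lebesgue lemma, the integral of the square of this bounded function over the unit disc tends to $\frac12\int\|\nabla g\|^2>0$. This is a contradiction.
\end{example}

\subsection{Right convexity on the line}

On the line there are no exceptional points for right convexity. The proof glues two different Bregman distances along the diagonal.

\begin{theorem}[Bounded variation is the threshold]\label{t:bv}
Let $n=1$. Then $S$ admits a right convex GBD near $p$ if and only if, near $p$, $S$ is absolutely continuous and $\log S'$ agrees almost everywhere with a real function of bounded variation.
\end{theorem}

\begin{proof}
Necessity follows from Theorem~\ref{t:dc}. For sufficiency, scale so that $S'\ge1$. The Jordan decomposition of the right continuous version of $\log S'$ gives $\log S'=P-Q$, with $P,Q$ bounded and nondecreasing, and at least one of them continuous at $p$. Let $\omega_P,\omega_Q$ be their oscillations on $I=B(p,\rho)$. As $\rho\to0$, one oscillation tends to zero and the other stays bounded. We may thus fix $\rho$ so that
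\begin{equation}\label{e:osc}
e^{-\omega_P}\ge(1-e^{-\omega_Q})^2\quad\text{and}\quad e^{-\omega_Q}\ge(1-e^{-\omega_P})^2 .
\end{equation}
Define
\[
d(x,y):=\int_x^y(s-x)\beta(s)S'(s)\,ds,\qquad
\beta:=\begin{cases}e^{Q-\inf_IQ}&\text{if }y\ge x,\\ e^{\sup_IP-P}&\text{if }y<x,\end{cases}
\]
and put $b:=\beta S'$. In the first case $\beta$ and $b$ are nondecreasing, and in the second they are nonincreasing. Therefore $\partial_yd=(y-x)b(y)$ is nondecreasing in $y$, and $d$ is right convex.

Let $k(x,v):=d(x,Rv)+xv$ on $I\times S(I)$, and write $y=Rv$. Off the graph of $S$, we have $k_x=v-\int_x^yb$ and $k_v=x+(y-x)\beta(y)$. In the sense of distributions,
\[
k_{xx}=b(x),\qquad k_{xv}=1-\beta(y),\qquad k_{vv}\ge\frac{\beta(y)}{S'(y)}=\frac{\beta(y)^2}{b(y)}.
\]
By \eqref{e:osc}, $b(x)/b(y)\ge(1-1/\beta(y))^2$. The Hessian is thus positive semidefinite, and $k$ is locally convex off the graph.

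Since $\beta\ge1$, we also have $k\ge f\oplus f^*$, where $S=\partial f$, with equality on the graph. So the midpoint test holds at graph points as well, and $k$ is convex. Lemma~\ref{l:ext} completes the proof.
\end{proof}

\section{Joint convexity}\label{s:joint}

\subsection{A necessary and sufficient condition}

Delta-convexity bounds $\|\Delta S\|$ by $\Delta c$, while $C^{1,1}$ regularity bounds it by a multiple of $\|\delta y\|^2$. The condition for joint convexity lies halfway between the two. It is modelled on the $K$-functional of real interpolation \cite{BL76}.

\begin{theorem}[Characterization of joint convexity]\label{t:main}
Let $S$ be strongly monotone near $p$. Then the following are equivalent:
\begin{enumerate}
\item $S$ admits a jointly convex GBD near $p$.
\item $S$ admits a GBD that is both jointly convex and symmetric near $p$.
\item There are $\rho_0>0$ and $M\ge1$ such that, for each $\eps\in\left]0,1\right]$, some convex $1$-Lipschitz function $c_\eps$ on $B(p,\rho_0)$ satisfies
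\begin{equation}\label{e:J}
\|\Delta S\|\le M\Big(\eps\,\Delta c_\eps+\frac{\|\delta y\|^2}{\eps}\Big)\quad\text{for all }y_\pm\in B(p,\rho_0).
\end{equation}
\end{enumerate}
If {\rm(iii)} holds and $S$ is $L$-normalized on $B(p,\rho_0)$, then the radius in {\rm(ii)} can be chosen to depend only on $\rho_0$, $L$, and $M$.
\end{theorem}

For subdifferentials, the assumption of strong monotonicity is itself necessary for (i), by Theorem~\ref{t:dc}.

\begin{proof}
Clearly (ii) implies (i).

(i)$\implies$(iii): By Theorem~\ref{t:dc} and scaling, we may assume that $S$ is $L$-normalized on $B(p,3\rho)$ and that $\D_h$ is finite and convex on $B(p,3\rho)^2$. Taking $a=(x+y)/2$ in \eqref{e:fitz} gives $\D_h(x,y)\ge\frac14\|x-y\|^2$ there.

Put $\kappa:=1/(32\sqrt n)$ and $\eps_0:=\rho/(8\sqrt n)$. For $0<\eps\le\eps_0$, $\|\xi\|=\eps$, and $y\in B(p,2\rho)$, define
\[
\Psi_\xi(y):=\max_{\|u\|\le\rho}\big(\scal\xi u-\D_h(y+u,y)-\kappa\|u\|^2\big).
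\]
Joint convexity makes $\Psi_\xi$ concave. The lower bound on $\D_h$ shows that $0\le\Psi_\xi\le\eps^2$ and that maximizers satisfy $\|u\|\le4\eps\le\rho/2$. Consequently, $\Psi_\xi$ is $(\eps^2/\rho)$-Lipschitz on $B(p,\rho)$.

Let $\rho_0:=\rho/(4L)$ and $y_\pm\in B(p,\rho_0)$. Then $\hat y$ is defined and lies in $B(p,\rho/4)$, so $w:=\bar y-\hat y$ has norm at most $\rho/2$. Let $u_\pm$ be maximizers at $y_\pm$, and set $x_\pm:=y_\pm+u_\pm$. The vector $\bar u+w=\bar x-\hat y$ is admissible at $\hat y$. Using it, and bounding $\D_h(\bar x,\hat y)$ by \eqref{e:id}, we obtain
\begin{equation}\label{e:key}
\Psi_\xi(\hat y)-\tfrac12\big(\Psi_\xi(y_+)+\Psi_\xi(y_-)\big)
\ge\scal\xi w+\kappa\|\delta u\|^2-\scal{\delta x}{\delta v}-2\kappa\scal{\bar u}w-\kappa\|w\|^2 .
\end{equation}
The left side is at most $\Delta(-\Psi_\xi)+\eps^2\|w\|/\rho$. On the right side, $\|w\|\le L\|\delta y\|$ by \eqref{e:e}, and
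\[
\kappa\|\delta u\|^2-\scal{\delta x}{\delta v}\ge-\Big(L+\frac{L^2}{4\kappa}\Big)\|\delta y\|^2 .
\]
With $C:=L+L^2/(4\kappa)+\kappa L^2$, inequality \eqref{e:key} therefore yields
\[
\scal\xi w\le\Delta(-\Psi_\xi)+C\|\delta y\|^2+\Big(8\kappa+\frac\eps\rho\Big)\eps\|w\| .
\]
Here $8\kappa+\eps/\rho\le1/(2\sqrt n)$. Let $\xi$ range over the $2n$ signed coordinate vectors of length $\eps$. One of them satisfies $\scal\xi w\ge\eps\|w\|/\sqrt n$, and every $\Delta(-\Psi_\xi)$ is nonnegative. Hence
\[
\frac{\eps\|w\|}{2\sqrt n}\le\frac{2n\eps^2}\rho\,\Delta c_\eps+C\|\delta y\|^2,
\qquad\text{where}\quad c_\eps:=-\frac\rho{2n\eps^2}\sum_\xi\Psi_\xi .
\]
The function $c_\eps$ is convex and $1$-Lipschitz on $B(p,\rho)$, and $\|\Delta S\|\le L\|w\|$. This proves \eqref{e:J} for $\eps\le\eps_0$. For $\eps_0<\eps\le1$, use $c_{\eps_0}$ and enlarge $M$.

(iii)$\implies$(ii): The case $\eps=1$ shows that $S$ is delta-convex, hence locally Lipschitz. After scaling and shrinking the ball, we may assume that $S$ is $L$-normalized on $B(p,\rho_0)$. We may also assume that $c_\eps(p)=0$. Put
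\[
A:=32L^2M,\qquad\rho:=\min\Big\{\rho_0,\frac1{10A^2}\Big\},\qquad r_j:=2^{-j}\rho,\qquad \eps_j:=Ar_j\le1\quad(j\ge0).
\]
On $B(p,\rho)^2$, define
\begin{gather*}
\Gamma_j(x,y):=r_j\Big(\|x-y\|-r_j+\frac{r_j}{2\rho}c_{\eps_j}(y)\Big)_+,\\
\Gamma(x,y):=\frac1{10}\sum_{j\ge0}\big(\Gamma_j(x,y)+\Gamma_j(y,x)\big).
\end{gather*}
Each $\Gamma_j$ is jointly convex. Since $|c_{\eps_j}|\le\rho$, the expression in parentheses lies between $\|u\|-\frac32r_j$ and $\|u\|-\frac12r_j$. In particular, $\Gamma_j\le r_j\|u\|$, so the series converges uniformly. Thus $\Gamma$ is continuous, jointly convex, and symmetric. It remains to check the hypotheses of Lemma~\ref{l:corr}.

Consider a point with $\|u\|=r>0$. The terms with $r_j>2r$ vanish near it, and the remaining $r_j$ sum to at most $4r$. It follows that $\Gamma\le\|u\|^2$. Moreover, $\Gamma_j$ is $r_j$-Lipschitz in $x$ and $\frac32r_j$-Lipschitz in $y$. So $\Gamma$ is $r$-Lipschitz in $y$ near the point.

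Since $r<2\rho$, there is $j$ with $r/4<r_j\le r/2$. Near the point, the expression in parentheses in $\Gamma_j$ is then positive. All other terms are convex, so
\[
\Delta\Gamma\ge\frac{r_j^2}{20\rho}\Delta c_{\eps_j}\ge\tfrac12A^2r_j^2\,\Delta c_{\eps_j}.
\]
On the other hand, \eqref{e:J} with $\eps=\eps_j$ gives
\[
4L^2r\|\Delta S\|\le16L^2r_j\|\Delta S\|\le\tfrac12A^2r_j^2\,\Delta c_{\eps_j}+\tfrac12\|\delta y\|^2 .
\]
This proves \eqref{e:corr}. Lemma~\ref{l:corr} now gives (ii) on $B(p,\tau(L)\rho)$, which also proves the last assertion.
\end{proof}

\begin{corollary}[H\"older regularity]\label{c:holder}
Let $S$ be strongly monotone near $p$. If $S$ admits a jointly convex GBD near $p$, then $S$ is of class $C^{1,1/2}$ near $p$. If $S$ is of class $C^{1,1}$ near $p$, then it admits one.
\end{corollary}

\begin{proof}
Since $\Delta c_\eps\le\|\delta y\|$, taking $\eps=\|\delta y\|^{1/2}$ in \eqref{e:J} gives $\|\Delta S\|\le2M\|\delta y\|^{3/2}$ for $\|\delta y\|\le1$. A bounded continuous function with such second differences is of class $C^{1,1/2}$ \cite[Chapter~V, \S4]{Ste70}. Apply this to $S$ times a smooth cutoff. For the second statement, take $c_\eps=0$.
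\end{proof}

\subsection{Joint convexity on the line}

For a measurable function $g$ on an interval $I$, the weak $L^2$ quasinorm is
\[
\|g\|_{L^{2,\infty}(I)}:=\sup_{\lambda>0}\lambda\,\big|\{y\in I:|g(y)|>\lambda\}\big|^{1/2}.
\]

\begin{corollary}[Weak $L^2$ is the threshold]\label{c:line}
Let $n=1$. Then $S$ admits a jointly convex GBD near $p$ if and only if, on some interval $I$ about $p$, $S$ has a positive, absolutely continuous derivative and $S''\in L^{2,\infty}(I)$.
\end{corollary}

\begin{proof}
Either condition makes $S$ strongly monotone near $p$, so Theorem~\ref{t:main} applies. The rest is the usual computation behind the identity $(L^1,L^\infty)_{1/2,\infty}=L^{2,\infty}$.

Inequality \eqref{e:J} says that $|S''|\le M(\eps c_\eps''+2\eps^{-1}dy)$ as measures, and $c_\eps''$ has mass at most $2$. The singular part of $S''$ therefore has total variation at most $2M\eps$ for every $\eps$, and so it vanishes. Where $|S''|>4M/\eps$, the density of $c_\eps''$ exceeds $2/\eps^2$. That set thus has measure at most $\eps^2$, which proves necessity.

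Conversely, let $\|S''\|_{L^{2,\infty}(I)}\le M$, with $M\ge1$. Then $\int_I(|S''|-M/\eps)_+\le M\eps$. Define $c_\eps$ by $c_\eps(p)=c_\eps'(p)=0$ and
\[
c_\eps'':=\frac{(|S''|-M/\eps)_+}{M\eps}.
\]
This function is convex and $1$-Lipschitz, and \eqref{e:J} holds on $I$ with the same $M$.
\end{proof}

\begin{example}[The exponents $1$ and $3/2$]\label{ex:power}
Let $Sx:=x+x_+^\alpha$ with $\alpha>0$, and let $p=0$. By Theorem~\ref{t:bv} and Corollary~\ref{c:line}:
\begin{enumerate}
\item $S$ admits a right convex GBD near $0$ if and only if $\alpha\ge1$;
\item $S$ admits a jointly convex GBD near $0$ if and only if $\alpha\ge3/2$.
\end{enumerate}
The case $\alpha=3/2$ shows that the exponent in Corollary~\ref{c:holder} is sharp, and that weak $L^2$ cannot be replaced by $L^2$. For $\alpha<2$, the classical Bregman distance is not even right convex near $0$. Indeed, for fixed $x>0$, its derivative $(y-x)S'(y)$ tends to $-x$ as $y\uparrow0$ and is smaller than $-x$ for small $y>0$.
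\end{example}

\begin{example}[A symmetric distance for the logarithm]
The largest representative of $\log$ equals $x\log x$ for $v\le\log x$ and is infinite elsewhere \cite[Theorem~3.3]{BDL21}. Keep its finite part, and put
\[
h(x,v):=xv+e^v(v-\log x)\quad\text{for }x>0,\ v>\log x .
\]
With $t:=e^v/x>1$, the Hessian of the new part has positive diagonal and determinant $t^2(2+\log t)-(t-1)^2>0$. Also $h(x,v)\ge x\log x-x+e^v$, with equality on the graph of $\log$. Hence $h$ is convex by Fact~\ref{f:mid}. It is lower semicontinuous, since it tends to $+\infty$ as $x\downarrow0$ with $v$ bounded. So $h\in\HH(\log)$, and
\[
\D_h(x,y)=\max\{x\log(x/y),\,y\log(y/x)\}
\]
is symmetric and jointly convex on all of $\left]0,\infty\right[^2$.
\end{example}

\subsection{The size of the region of convexity}

Let $n=1$, and consider the intervals $I_\ell:=\left]p-\ell,p+\ell\right[$ contained in $\Omega$. Let $r_*$ be the supremum of those $\ell$ for which $S$ admits a jointly convex GBD on $I_\ell$. Let $\ell_*$ be the supremum of those $\ell$ for which $S$ has a positive, locally absolutely continuous derivative on $I_\ell$ and
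\[
\sqrt\ell\,\big\|S''/S'\big\|_{L^{2,\infty}(I_\ell)}\le1 .
\]
The supremum of the empty set is taken to be $0$.

\begin{theorem}[The radius of joint convexity]\label{t:radius}
Let $n=1$. There is an absolute constant $C$ such that $C^{-1}\ell_*\le r_*\le C\ell_*$.
\end{theorem}

\begin{proof}
For the first inequality, scale an admissible $\ell$ to $1$. Then
\[
\int_{I_1}|S''/S'|\le\int_0^\infty\min\{2,\lambda^{-2}\}\,d\lambda<3 .
\]
After multiplying $S$ by a constant, we have $1\le S'\le e^3$ and $\|S''\|_{L^{2,\infty}(I_1)}\le e^3$. By the proof of Corollary~\ref{c:line}, inequality \eqref{e:J} holds with $\rho_0=1$ and $M=e^3$. The last assertion of Theorem~\ref{t:main} gives an absolute lower bound on $r_*$.

For the second inequality, suppose that $\D_h$ is finite and jointly convex on $\left]-4,4\right[^2$, with $p=0$. It suffices to bound $\|S''/S'\|_{L^{2,\infty}(I_1)}$ by an absolute constant $N\ge1$, since then $\ell_*\ge N^{-2}$. Corollary~\ref{c:line} already shows that $S'$ is positive and locally absolutely continuous.

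Write $\phi(u,y):=\D_h(y+u,y)$. For $y,y'\in[-2,2]$ and $0\le u<2$, we have $(u/4,y')=\frac14(u,y)+\frac34(0,s)$ with $|s|<4$. Hence
\begin{equation}\label{e:har}
\phi(u/4,y')\le\tfrac14\phi(u,y).
\end{equation}
Fix $0<r\le1/16$, and put $t:=\phi(r,0)>0$ and $m:=S(1)-S(-1)$. By \eqref{e:har} and \eqref{e:fitz},
\[
t\ge4\phi(r/4,y)\ge\tfrac r2\big(S(y+r/8)-Sy\big)\qquad(|y|\le2).
\]
Covering $[-1,1]$ by at most $17/r$ consecutive intervals of length $r/8$, we find $t\ge mr^2/34$.

By \eqref{e:har}, $\phi(4r,y)>t$ for $|y|\le2$. So there is a unique $\eta(y)\in\left]0,4r\right[$ with $\phi(\eta(y),y)=t$. Joint convexity makes $\eta$ concave on $[-2,2]$, and therefore $|\eta'|\le4r\le\frac14$ on $I_1$.

Consider the increasing function $Z(v):=Rv+\eta(Rv)$ on $S(I_1)$, and take $x_\pm:=Z(v_\pm)$. By \eqref{e:id}, $\D_h(\bar x,\hat y)\le t+\delta x\,\delta v$. If $\Delta Z>0$, convexity of $\phi(\cdot,\hat y)$ gives $\D_h(\bar x,\hat y)\ge t+t\,\Delta Z/\eta(\hat y)$. In all cases, then,
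\[
\Delta Z\le\frac{4r}t\,\delta x\,\delta v .
\]
Dividing by $(\delta v)^2$ and letting $\delta v\to0$, we get $Z''\le(8r/t)Z'$ in the sense of distributions. Thus $e^{-8rv/t}Z'(v)$ is nonincreasing. Since $Z'(Sy)=(1+\eta'(y))/S'(y)$, the function
\[
\log(1+\eta')-\log S'-\frac{8r}tS
\]
is nonincreasing on $I_1$, up to a null set. Its first term is monotone, with total variation at most $11r$. We differentiate almost everywhere, and repeat the argument for $y\mapsto-S(-y)$ to obtain the opposite sign. The result is
\begin{equation}\label{e:pt}
\Big|\frac{S''}{S'}\Big|\le g_r+\frac{272}{mr}S'\quad\text{on }I_1,
\qquad\text{with }g_r\ge0,\quad\int_{I_1}g_r\le22r .
\end{equation}

Integrating \eqref{e:pt} with $r=1/16$ bounds the variation of $\log S'$ on $I_1$ by an absolute constant. The mean of $S'$ is $m/2$, so $272S'/m\le C_1$ for an absolute constant $C_1$. For $\lambda\ge32C_1$, take $r=2C_1/\lambda$ in \eqref{e:pt}. Then
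\[
\big|\{|S''/S'|>\lambda\}\big|\le\big|\{g_r>\lambda/2\}\big|\le\frac{88C_1}{\lambda^2}.
\]
For smaller $\lambda$, the measure is at most $2$. This is the required bound.
\end{proof}

In particular, $r_*=\infty$ forces $S$ to be affine. That conclusion holds in every finite dimension, and it does not require injectivity.

\begin{theorem}[Rigidity on the whole space]\label{t:affine}
Let $S\colon X\to X$ be point-to-point and maximally monotone. If $\D_h$ is finite and jointly convex on $X\times X$ for some $h\in\HH(S)$, then $S$ is affine.
\end{theorem}

\begin{proof}
Assume that $S0=0$, and let $Y$ be the span of $\ran S$. By maximality, $S$ is invariant under translations orthogonal to $Y$. Its restriction to $Y$ is continuous and monotone, hence maximal, and is represented by the restriction of $h$. We may thus assume that $Y=X$. Then the interior $V$ of $\ran S$ is nonempty and convex, and $S^{-1}$ is locally bounded at a point of $\overline V$ exactly when that point lies in $V$ \cite[Corollary~12.38 and Theorem~12.41]{RW98}.

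A finite convex function that vanishes on a subspace is invariant under translations by that subspace. So $\D_h(x,y)=\phi(x-y)$ for some $\phi$. Suppose that $\bar v\in\ran S$, choose any $\hat y\in S^{-1}\bar v$, and put $w:=\bar y-\hat y$. Convexity of $h$, written as in \eqref{e:id} with $x_\pm=y_\pm+u$, gives
\[
\phi(u+w)\le\phi(u)+\scal{\delta y}{\delta v}\qquad(u\in X).
\]
Hence $\phi(jw)\le j\scal{\delta y}{\delta v}$ for all positive integers $j$. Since $h\ge F_S$, we also have $\phi(jw)\ge\scal{b+jw-a}{Sa-Sb}$. Letting $j\to\infty$ yields
\begin{equation}\label{e:rig}
\scal w{Sa-Sb}\le\scal{\delta y}{\delta v}\qquad(a,b\in X).
\end{equation}
In particular, $\gamma\|w\|\le\|\delta y\|\|\delta v\|$, where $\gamma>0$ is such that $B(0,\gamma)\subseteq V-V$.

Suppose that $V$ has a boundary point $q$. Fix $(y_-,v_-)\in\G(S)$ with $v_-\in V$ and $\|v_--q\|<\gamma$. Let $(y_+,v_+)$ run through a sequence in $\G(S)$ with $v_+\to q$ and $\|y_+\|\to\infty$. Then $\bar v$ converges to a point of $V$, so $\hat y$ eventually exists and stays bounded. Thus $\|w\|/\|\delta y\|\to1$, while eventually $\|\delta v\|<\gamma/2$. This is a contradiction.

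So $V=X$, and \eqref{e:rig} gives $w=0$. Therefore $\Delta S=0$ for all pairs $y_\pm$, and the continuous mapping $S$ is affine.
\end{proof}

\section{Conclusion}\label{s:end}

The freedom to choose a representative weakens the affinity hypothesis of \cite{BDL21} considerably, but only down to a definite level of regularity. For continuous strictly increasing operators on the line, Sections~\ref{s:right} and~\ref{s:joint} locate the two local thresholds exactly: $(\log S')'$ must be a finite measure for right convexity, and a weak $L^2$ function for joint convexity. For point-to-point, locally strongly monotone operators on $\RR^n$, joint convexity is characterized at every point and right convexity at almost every point. On the whole space the two properties behave differently, as Example~\ref{ex:global} and Theorem~\ref{t:affine} show.

\subsubsection*{Future work}

For $n\ge2$, we have not characterized right convexity at the exceptional points of Corollary~\ref{c:ae}. The proofs of Theorem~\ref{t:dc} and of the necessity in Theorem~\ref{t:main} sum over finitely many directions, so they do not cover infinite-dimensional Hilbert spaces. We also do not know the best constants in Theorem~\ref{t:radius}.

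\end{document}
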